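# The Certifiable Cost of Fair Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A claim that every fair regressor must be inaccurate has to be supported by data. Zhao (2021) bounded the error of any regressor satisfying statistical parity by a Wasserstein distance between the groups' target distributions, and this bound can be checked from a sample. The exact cost of fairness can be much larger, but it depends on unknown conditional distributions. We determine the largest lower bound on this cost that $n$ samples can certify without distributional assumptions. The answer is asymptotically exact, in the local minimax sense, for attribute-blind regression with any number of groups, any $\ell_p$ loss, and exact or approximate parity. A single procedure attains it. If all feature values have probability $o(1/(n\log n))$, the Wasserstein bound is optimal. If the features take $o(n\log n)$ values, the whole cost can be certified. In between, a Bessel transform of the data distribution determines the answer. For uninformative features whose values have probability at least $1/N$, the certifiable fraction of the gap between the Wasserstein bound and the true cost is, in the worst case, $\tanh^2\sqrt{n\log n/N}$. Finally, individual fairness makes the cost certifiable for continuous features. For $\rho$-Lipschitz regressors in dimension $d$, the threshold is $n\log n\asymp\rho^d$.

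## 1 Introduction

An institution whose predictions differ across demographic groups may argue that any fair alternative would be too inaccurate. One accurate fair regressor, evaluated on held-out data, refutes this argument. Confirming it is harder. A failed search for a good fair model may reflect a weakness of the search, so the claim needs a lower bound that covers all fair regressors.

Zhao (2021) gave such a bound. Under statistical parity, the $\ell_p$ errors on two groups sum to at least the Wasserstein distance between their target distributions. That paper also gave a finite-sample version. The bound ignores the features, so it can be far from tight. Exact formulas are now available, both when the regressor sees the protected attribute (Chzhen et al., 2020; Le Gouic et al., 2020) and, for two groups and squared loss, when it does not (Divol and Gaucher, 2024; Generali Lince et al., 2026). These formulas involve the conditional law of the target and the group given the features, which an auditor does not know.

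We determine how much of the exact cost an auditor can establish from data. Informally:

> *A sample of size $n$ reveals the conditional laws at feature values of probability much larger than $1/(n\log n)$, together with one explicit Bessel transform of the rest of the distribution. The best certifiable lower bound is the smallest cost consistent with this information. When all feature values are much rarer, that bound is the Wasserstein bound.*

The theorem gives the limiting value itself, with no loss of constant factors, around every limiting instance. It allows real-valued targets and discrete, continuous or mixed features. We evaluate it in closed form for a natural class of distributions, where it interpolates between the Wasserstein bound and the true cost.

We also find a new benefit of individual fairness (Dwork et al., 2012). With continuous features, no sample size improves on the Wasserstein bound. Once the competing regressors must also be $\rho$-Lipschitz, their cost under approximate parity becomes certifiable, and the required sample size is of order $\rho^d/\log\rho$.

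The positive and negative results both come from one Parseval identity. It converts the Euclidean distance between expected collision statistics into a weighted distance between Bessel transforms.

## 2 Preliminaries

**Notation.** The data point $Z=(X,A,Y)$ has law $\mu$ on $\mathcal Z=[0,1]^d\times\{1,\dots,k\}\times[-1,1]$. Its coordinates are the features, the protected attribute and the target. Every group has positive probability, and $Y_\sharp\mu_a$ is the law of $Y$ given $A=a$. We write $\langle\theta,f\rangle=\int f\,d\theta$, and $J_0$ is the Bessel function of order zero. Logarithms are natural. Convergence of measures is weak unless stated otherwise. The parameters $d$, $k$, $p\in[1,\infty)$, $\epsilon\in[0,1]$ and $\delta\in(0,1/2)$ are fixed.

**Fairness Definition.** A regressor is a function $\widehat Y=h(X,U)\in[-1,1]$, where $U$ is an independent random seed. It does not take $A$ as input. As in Agarwal et al. (2019), we allow randomization. The regressor satisfies *$\epsilon$-statistical parity* ($\epsilon$-SP) if the laws of $\widehat Y$ in any two groups are within $\epsilon$ in the Kolmogorov–Smirnov distance $K$. Thus $\epsilon=0$ is exact parity and $\epsilon=1$ is no constraint. It is *$\rho$-individually fair* if $h(\cdot,u)$ is $\rho$-Lipschitz for every $u$.

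**Fair Regression.** The balanced error and the cost of fair regression are
$$
\mathrm{Err}_\mu(h)=\frac1k\sum_{a}\mathbb E\big[|\widehat Y-Y|^p\mid A=a\big],\qquad C(\mu)=\inf\{\mathrm{Err}_\mu(h): h\text{ satisfies }\epsilon\text{-SP}\}.
$$
We write $C_\rho(\mu)$ when $h$ must also be $\rho$-individually fair. Both costs are set to $0$ for a distribution that omits a group.

**Wasserstein Bound.** With $W_p$ the $p$-Wasserstein distance, let
$$
W(\mu)=\min\Big\{\frac1k\sum_a W_p^p(Y_\sharp\mu_a,\gamma_a)\;:\;K(\gamma_a,\gamma_{a'})\le\epsilon\text{ for all }a,a'\Big\}.
$$
A regressor couples $Y$ with $\widehat Y$ in each group, so $W\le C\le C_\rho$. If $X$ determines $(A,Y)$, every coupling can be implemented and $W=C$. For $k=2$ and $\epsilon=0$ we have $W^{1/p}=\frac12W_p(Y_\sharp\mu_1,Y_\sharp\mu_2)$, which is Zhao's bound on the average of the two errors.

**Definition 2.1 (Certificate).** A *certificate* for $C$ is a sequence of possibly randomized functions $L_n$ of $n$ i.i.d. observations such that $\Pr_\mu(L_n>C(\mu))\le\delta$ for every $n$ and every $\mu$. Certificates for $C_\rho$ are defined in the same way.

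## 3 Main Results

This section answers the following question. All omitted proofs are in Appendix A.

> *Given $n$ observations, how large an error can we prove that every fair regressor must incur?*

**A Simple Example.** The extreme case follows from the resampling argument of Barber (2020) and Müller et al. (2025).

**Example 3.1 (Continuous features).** Suppose $X$ has no atoms. Let $\hat\mu$ be the empirical law of $M$ independent draws. Their features are distinct, so $C(\hat\mu)=W(\hat\mu)$ once every group has appeared, and this tends to $W(\mu)$. A sample of size $n$ from $\hat\mu$ is, unconditionally, within total variation $n^2/M$ of a sample from $\mu$. Letting $M\to\infty$ shows that every certificate satisfies $\Pr_\mu(L_n>W(\mu))\le\delta$.

Any improvement on $W$ must therefore use repeated feature values. With $N$ equally likely values, repetitions begin at $n\approx\sqrt N$, and the resampling argument stops there. We show that the obstruction persists, up to vanishing perturbations of the distribution, until $n\approx N/\log N$.

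### 3.1 The Largest Certifiable Cost

Let $\Theta$ be the compact set of probability measures on $\mathcal Z$ whose feature marginal is a point mass.

**Definition 3.1 (Profile).** For a feature value $x$, let $r(x)=n\log n\cdot\Pr_\mu(X=x)$, and let $\theta(x)\in\Theta$ be the law of $Z$ given $X=x$. The *profile* $\Pi_n(\mu)$ is the law of $(r(X),\theta(X))$. More generally, a profile is any probability measure on $[0,\infty]\times\Theta$.

Profiles form a compact space, so every sequence of problems has a convergent subsequence. The quantities $C$ and $W$ depend only on the law of $\theta$, and they extend to all profiles (Appendix A.1).

For $f\ge0$ define the continuous kernel
$$
\psi_f(r,\theta)=\frac{1-J_0\big(2\sqrt{r\langle\theta,f\rangle}\big)}{r},\qquad \psi_f(0,\theta)=\langle\theta,f\rangle,\qquad\psi_f(\infty,\theta)=0 .
$$

**Definition 3.2 (Certifiable cost).** Two profiles are *equivalent*, written $\Pi\sim\Pi'$, if they agree on $\{r=\infty\}$ and
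$$
\int\psi_f\,d\Pi=\int\psi_f\,d\Pi'\qquad\text{for all continuous }f:\mathcal Z\to[0,1].
$$
The *certifiable cost* is $C^*(\Pi)=\inf\{C(\Pi'):\Pi'\sim\Pi\}$.

**Theorem 3.1.** *There is a certificate $\widehat L_n$ such that the following hold for every profile $\Pi$ in which all groups have positive probability.*

1. *For every sequence $\mu_n$ with $\Pi_n(\mu_n)\to\Pi$ and every $\eta>0$,*
$$\liminf_n\ \Pr_{\mu_n}\big(\widehat L_n\ge C^*(\Pi)-\eta\big)\ge1-\delta .$$
2. *For every certificate $L_n$ there is a sequence $\mu_n$ with $\Pi_n(\mu_n)\to\Pi$ such that, for every $\eta>0$,*
$$\limsup_n\ \Pr_{\mu_n}\big(L_n> C^*(\Pi)+\eta\big)\le\delta .$$

**Remark.** Part 2 is a local minimax statement: the hard distribution may depend on the certificate, but its profile converges to the prescribed one. Since $\theta$ records the location of $x$, this also fixes the limiting joint law of $(X,A,Y)$. The theorem holds with the same proof for the *excess* error caused by fairness, because the unconstrained optimal error is a continuous function of the profile.

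**Corollary 3.1.** *If $\Pi$ is concentrated on $r\in\{0,\infty\}$, then $C^*(\Pi)$ is the cost of the problem in which $(A,Y)$ is disclosed to the regressor whenever $r=0$. In particular, suppose $\Pi_n(\mu_n)\to\Pi$.*

- *If $\max_x\Pr_{\mu_n}(X=x)=o(1/(n\log n))$, then $C^*(\Pi)=W(\Pi)$.*
- *If $X$ takes $o(n\log n)$ values under $\mu_n$, then $C^*(\Pi)=C(\Pi)$.*

### 3.2 The Transition in Closed Form

The gap $C-W$ is largest when the features carry no information. Fix a law $\tau$ of $(A,Y)$. Let $\mathcal D_N(\tau)$ consist of the distributions in which $(A,Y)\sim\tau$ is independent of $X$, and $X$ is discrete with every value having probability at least $1/N$. All of them have the same Wasserstein bound $W$. They also have the same cost $C_{\rm const}$, the error of the best constant predictor.

**Theorem 3.2.** *Let $\epsilon=0$ and $n\log n/N\to c\in(0,\infty)$, and put*
$$
V(c)=W+\tanh^2(\sqrt c)\,(C_{\rm const}-W).
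$$
*For every $\eta>0$ and every certificate $L_n$,*
$$
\liminf_n\inf_{\mu\in\mathcal D_N(\tau)}\Pr_\mu\big(\widehat L_n\ge V(c)-\eta\big)\ge1-\delta,\qquad
\limsup_n\inf_{\mu\in\mathcal D_N(\tau)}\Pr_\mu\big(L_n> V(c)+\eta\big)\le\delta .
$$

**Remark.** At $c=1,4,9$ the certifiable fractions of the gap are about $58\%$, $93\%$ and $99\%$. The proof exhibits a heavy-tailed feature distribution for which the auditor cannot exclude the following alternative: a fraction $\operatorname{sech}^2\sqrt c$ of the population has rare features that determine both group and target.

### 3.3 Individual Fairness and Certification

Example 3.1 relies on regressors that treat nearby individuals differently. Individual fairness excludes them.

**Theorem 3.3.** *Let $\epsilon>0$, and let $\rho=\rho_n>0$.*

1. *Suppose $n\log n/\rho^d\to\infty$. For all $\eta,\pi_0>0$ there is a certificate $L_n$ for $C_\rho$ such that*
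$$\Pr_\mu(L_n\ge C_\rho(\mu)-\eta)\ge1-\delta-o(1),$$
*uniformly over all $\mu$ whose groups have probability at least $\pi_0$.*
2. *Suppose $n\log n/\rho^d\to0$, and let $\mu$ be any distribution under which $X$ has a bounded density. For every certificate $L_n$ for $C_\rho$, there are distributions $\mu_n\to\mu$ in total variation such that, for every $\eta>0$,*
$$\Pr_{\mu_n}(L_n>W(\mu)+\eta)\le\delta+o(1).$$

**Remark.** Part 1 needs no smoothness of $\mu$. It applies even at sample sizes for which most cubes of side $1/\rho$ contain no observation. Part 2 holds however simple $\mu$ is. Below the threshold, changing a vanishing fraction of the population reduces any certificate to the Wasserstein bound.

### 3.4 An Optimal Certificate

Draw $\hat n\sim\mathrm{Poi}(n_-)$, where $n_-=n-n^{2/3}$, and keep the first $\hat n$ observations. Given a partition of $\mathcal Z$ into $m$ *types*, let the statistic $S$ consist of two arrays:

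- The *counts* $n(x,t)$ give the number of observations with feature value $x$ and type $t$.
- The *fingerprint* $\Phi_j$, for $j\in\mathbb N^m\setminus\{0\}$, is the number of values $x$ whose count vector equals $j$. We set $\Phi_0=-\sum_{j\ne0}\Phi_j$.

Let $\mathbb E_\nu S$ be the coordinatewise mean of $S$ for a $\mathrm{Poi}(n_-)$ sample from $\nu$. Let $S_i$ be the statistic for the partition by group and by dyadic cells of side $2^{-i}$ in $(x,y)$. With $\|\cdot\|$ the Euclidean norm, define
$$
\widehat L_n=\inf\Big\{C(\nu)\;:\;\sum_{i\ge1}2^{-i}\,\|S_i-\mathbb E_\nu S_i\|^2\le \frac{3n}{\delta}\Big\}.\tag{1}
$$
If $\hat n>n$ or the set is empty, output $0$. The constraint does not involve $p$ or $\epsilon$, so one confidence set covers every loss and the whole fairness–accuracy frontier.

## 4 Related Work

**Tradeoff between Fairness and Accuracy.** Zhao (2021) is our starting point. The exact formulas cited in the introduction concern population quantities, and Xu and Strohmer (2024) study whether optimal parity solutions are individually fair. In classification, Wang et al. (2023) approximate the optimal frontier using conditional probabilities, and Sharma et al. (2026) estimate it from soft labels. Our certificates use only the raw sample and must be valid for every distribution.

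**Distribution-Free Inference.** Barber (2020) and Lee and Barber (2021) show that distribution-free inference on conditional means depends on repeated feature values. The closest work is Müller et al. (2025), on lower confidence bounds for the best risk in a model class. They prove impossibility when the class interpolates far more than $n^2$ points, and show that the range between $n$ and $n^2$ depends on the class. Their impossibility result holds at each distribution, whereas ours allows a vanishing perturbation. In that sense we locate the threshold at $n\log n$ for unrestricted and Lipschitz regressors. For unrestricted regressors we also give the optimal value throughout the transition. To our knowledge this characterization is new even without a fairness constraint.

**Estimation on Large Alphabets.** The $N/\log N$ phenomenon, and the use of fingerprint fitting to attain it, are due to Valiant and Valiant (2011). Jiao et al. (2019) show the corresponding gain for the Bayes error. Our converse follows the two-prior method of Wu and Yang (2019), and Lemma A.5 is an entire-function analogue of their Chebyshev problem. Bessel and Laguerre functions appear in this literature in Orlitsky et al. (2016) and Polyanskiy and Wu (2019). These works give worst-case rates. We identify exactly which limiting distributions a sample can distinguish, with an infinite-dimensional conditional law attached to each symbol. Splitting a Lipschitz class along a shifted grid follows Backurs et al. (2020).

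## 5 Conclusion

We determined the largest cost of fair regression that can be certified from data. It equals the Wasserstein bound for rare features and the exact cost for frequent ones, with an explicit transition at probability $1/(n\log n)$. Individual fairness restores certifiability for continuous features once $n\log n\gg\rho^d$. Our results are asymptotic and information-theoretic. We give no convergence rate, efficient implementation or experiments for (1), and Theorem 3.3 leaves open the window $n\log n\asymp\rho^d$ and the case $\epsilon=0$.

## A Missing Proofs

### A.1 Continuity of the Cost

Let $\bar\theta$ be the $(A,Y)$-marginal of $\theta$, and let $Q$ be its law. A regressor induces a coupling of $\bar\theta\sim Q$ with an output in $[-1,1]$. Given both, $(A,Y)$ has law $\bar\theta$. Conversely, every such coupling is realized by a regressor. We therefore define $C(Q)$, and hence $C(\Pi)$, as the infimum of the error over couplings that satisfy $\epsilon$-SP. The bound $W$ depends only on the mean of $Q$.

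We use two elementary facts. Neither a nondecreasing map of the output nor independent additive noise increases $K$. Also, if $\epsilon>0$, an $(\epsilon+\zeta)$-SP regressor becomes $\epsilon$-SP when it is replaced by the constant $0$ with probability $\zeta/(\epsilon+\zeta)$. We call this *dilution*. It preserves individual fairness and adds at most $2^p\zeta/\epsilon$ to the error.

**Lemma A.1.** *Let $Q_n\to Q$, where all groups have positive probability under $Q$. Then $\liminf C(Q_n)\ge C(Q)$. If also $\liminf_n Q_n\{\bar\theta(A=a)=1\}>0$ for every $a$, then $C(Q_n)\to C(Q)$.*

*Proof.* Take a convergent subsequence of nearly optimal couplings. Their errors and groupwise output laws converge, and the condition $K\le\epsilon$ is closed under weak limits. This proves the first claim.

For the second, take a nearly optimal coupling for $Q$. Round its output monotonically to a fine finite grid, and with a small probability replace the output by a uniform grid point. This preserves $\epsilon$-SP and changes the error arbitrarily little. Each grid point now has conditional probability at least some $\alpha>0$ given $\bar\theta$.

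Couple $\bar\theta_n\sim Q_n$ to $\bar\theta$ so that $\bar\theta_n\to\bar\theta$ in probability, and draw the output from $\bar\theta$ as before. The conditional probabilities given $\bar\theta_n$ are still at least $\alpha$. The error and the groupwise output probabilities converge to those for $Q$. Correct the remaining $o(1)$ discrepancy of group $a$ by changing the conditional probabilities by $o(1)$ on $\{\bar\theta_n(A=a)=1\}$. They remain nonnegative, and no other group is affected. Hence $\limsup C(Q_n)\le C(Q)$. ∎

Since $s\mapsto J_0(2\sqrt s)$ is $1$-Lipschitz on $[0,\infty)$, we have $|\psi_f-\psi_g|\le\langle\theta,|f-g|\rangle$. The equality in Definition 3.2 therefore extends to all Borel $f:\mathcal Z\to[0,1]$. Moreover, $\psi_{uf}/u\to\langle\theta,f\rangle$ on $\{r<\infty\}$ as $u\downarrow0$. So equivalent profiles have the same mean $\int\theta\,d\Pi$.

### A.2 A Parseval Identity

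In Sections A.2–A.4 there are $m$ types, and $\theta$ lies in the simplex $\Delta\subset\mathbb R^m$. Profiles live on $[0,\infty]\times\Delta$, and equivalence is tested with $f\in[0,1]^m$. We write $|\cdot|$ for the $\ell_1$ norm. For $s,v\in\mathbb R_+^m$ and a finite signed measure $\sigma$, put
$$
\mathcal J_v(s)=\prod_tJ_0(2\sqrt{s_tv_t}),\qquad \varphi_v(r,\theta)=\frac{1-\mathcal J_v(r\theta)}r,\qquad H_\sigma(v)=\int\varphi_v\,d\sigma .
$$
Quotients by $r$ are extended to $r=0,\infty$ by continuity. Note that $0\le\varphi_v\le|v|$.

Say that $F:\mathbb R_+^m\to\mathbb R$ has *bandwidth* $B$ if the function $w\mapsto F(|w_1|^2,\dots,|w_m|^2)$ on $\mathbb C^m=\mathbb R^{2m}$ is the Fourier transform, with kernel $e^{2iw\cdot\xi}$, of a distribution supported in $\{\|\xi\|\le B\}$. Bandwidths add under products, and polynomials have bandwidth $0$. The function $\mathcal J_v$ has bandwidth $\sqrt{|v|}$, because it is the average of $e^{2iw\cdot\xi}$ over the torus $|\xi_t|^2=v_t$.

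Define a window $\omega$ by letting $\omega(\|w\|^2)$ be the squared Fourier transform of a smooth radial probability density supported in the ball of radius $1/2$. Then $0\le\omega\le1$, $\omega(0)=1$, and $\omega$ decreases faster than any power. Write $\omega_b(r)=\omega(br)$, with $\omega_b(\infty)=0$. The function $\omega_b(|s|)$ has bandwidth $\sqrt b$.

Call $F$ *admissible* if it is rapidly decreasing, has bandwidth $1$, and satisfies $F(0)=0$. Its spectral density is then continuous and invariant under rotation of each $\xi_t$. Polar coordinates give a bounded $\widetilde F$ with $F=\int_{|v|\le1}\mathcal J_v\widetilde F(v)\,dv$. Since $\int\widetilde F=F(0)=0$,
$$
\int\frac{F(br\theta)}r\,d\sigma=-\int_{|v|\le1}H_\sigma(bv)\widetilde F(v)\,dv\qquad(b>0).\tag{2}
$$

Finally, let $\mathrm{poi}(j;\lambda)$ be the product Poisson mass function on $\mathbb N^m$. For a scale $\ell>0$, define
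$$
a_j(\sigma)=\int\frac{\mathrm{poi}(j;r\theta/\ell)-\mathbf 1\{j=0\}}r\,d\sigma .
$$
As a vector in $j$, the integrand has $\ell_1$ norm at most $2/\ell$. It is within $O(r/\ell^2)$ in $\ell_1$ of its value at $r=0$.

**Lemma A.2.**

1. *$\displaystyle\sum_j a_j(\sigma)^2=\ell^m\int_{\mathbb R_+^m}H_\sigma(v)^2e^{-\ell|v|}\,dv$.*
2. *$\int\psi_f\,d\sigma=0$ for all $f\in[0,1]^m$ if and only if $H_\sigma(v)=0$ for all $|v|\le1$.*

*Proof.* (1) We use three classical facts about the Laguerre polynomials $\mathsf L_i$ (Szegő, 1975, §§5.1 and 7.21). They are orthonormal for $e^{-u}du$ on $[0,\infty)$. They satisfy $|\mathsf L_i(u)|\le e^{u/2}$ there. And
$$
\sum_i\frac{e^{-\lambda}\lambda^i}{i!}\,\mathsf L_i(u)=J_0(2\sqrt{\lambda u}).
$$
It follows that $\sum_ja_j(\sigma)\prod_t\mathsf L_{j_t}(\ell v_t)=-H_\sigma(v)$. The coefficients are summable, so the series converges both pointwise and in the weighted $L^2$ space. Orthonormality gives the identity.

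(2) Fix $\kappa\in[1,\infty)^m$, and let $\Psi_\kappa(u)=\int\psi_{(u/\kappa_t)_t}\,d\sigma$. The formula $\int_0^\infty ze^{-zu}J_0(2\sqrt{su})\,du=e^{-s/z}$ gives, for $z>0$,
$$
z^m\prod_t\kappa_t\int e^{-z\langle\kappa,v\rangle}H_\sigma(v)\,dv=\int\frac{1-\exp(-\frac rz\sum_t\theta_t/\kappa_t)}r\,d\sigma=z\int_0^\infty e^{-zu}\Psi_\kappa(u)\,du .
$$
By uniqueness of Laplace transforms, the function
$$u\mapsto\prod_t\kappa_t\int_{\langle\kappa,v\rangle\le u}H_\sigma(v)\,dv$$
is the $m$-fold integral of $\Psi_\kappa$ from $0$. If $H_\sigma=0$ on $|v|\le1$, then every $\Psi_\kappa$ vanishes on $[0,1]$. By continuity in $f$, this proves one direction.

Conversely, suppose every $\Psi_\kappa$ vanishes on $[0,1]$. Then $\int H_\sigma(v)g(\langle\kappa,v\rangle)\,dv=0$ for every smooth $g$ vanishing on $[1,\infty)$. Differentiate in $\kappa$ and let $\kappa\to(1,\dots,1)$. For every multi-index $\alpha$ this gives
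$$\int H_\sigma(v)\,v^\alpha g^{(|\alpha|)}(|v|)\,dv=0.$$
Fix a smooth $\chi$ that is positive on $(-\infty,1)$ and zero elsewhere. Integrating from $1$, we can choose $g$ with $g^{(|\alpha|)}=\chi$. So $H_\sigma(v)\chi(|v|)$ is orthogonal to all polynomials on the compact set $|v|\le1$, and it vanishes. ∎

### A.3 What a Sample Reveals

For a Poisson sample, the statistic of Section 3.4 satisfies
$$
\mathbb E_\mu\|S-\mathbb E_\mu S\|^2\le3n.\tag{3}
$$
The counts contribute exactly $n_-$: each atom contributes its variance, and each observation outside the atoms contributes $1$. Each $\Phi_j$ with $j\ne0$, and also $-\Phi_0$, is a sum of independent Bernoulli and Poisson variables, so its variance is at most its mean. The fingerprint therefore contributes at most $2n_-$.

**Lemma A.3.** *If $\|\mathbb E_{\mu_n}S-\mathbb E_{\nu_n}S\|^2=O(n)$, $\Pi_n(\mu_n)\to\Pi$ and $\Pi_n(\nu_n)\to\Pi'$, then $\Pi\sim\Pi'$.*

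*Proof.* Let $\sigma_n=\Pi_n(\mu_n)-\Pi_n(\nu_n)$ and $\ell=n\log n/n_-=\log n+o(1)$. The expected count vector at an atom is $r\theta/\ell$, so $\mathbb E_\mu\Phi=n\log n\cdot a(\Pi_n(\mu))$. Lemma A.2(1) gives, for each $R<1$,
$$
\int_{|v|\le R}H_{\sigma_n}(v)^2\,dv=O(n^{R-1}).\tag{4}
$$
Hence $H_{\Pi-\Pi'}=0$ on $|v|\le1$. By Lemma A.2(2), it remains to compare the profiles on $\{r=\infty\}$.

Fix a multi-index $\alpha$ with $|\alpha|\ge2$. Set $G(u)=\int_0^uz^{|\alpha|-2}\omega(z)\,dz$, so that $0<G(\infty)<\infty$. The function $s^\alpha\omega(|s|)$ is admissible. By (2) and (4), uniformly in $0<b\le1/2$,
$$
\int b^{|\alpha|}r^{|\alpha|-1}\theta^\alpha\omega(br)\,d\sigma_n=O(b^{-m}n^{-1/4}).
$$
Multiply by $b^{-2}$ and integrate from $b_n=(\log n)^{-3}$ to a fixed $b_0\le1/2$. This yields
$$
\int\theta^\alpha\big(G(b_0r)-G(b_nr)\big)\,d\sigma_n\to0.\tag{5}
$$

We claim that $\int\theta^\alpha G(b_nr)\,d\sigma_n\to0$ as well. Feature values of probability below $(\log n)/n$ under both laws have $b_nr\le1/\log n$, so together they contribute $o(1)$. There are at most $2n/\log n$ other values. A value with mass vector $q\in\mathbb R_+^m$ contributes
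$$|q|\,(q/|q|)^\alpha\, G(b_n|q|\,n\log n).$$
This is Lipschitz in $q$, uniformly in $n$, because $G(u)$ and $uG'(u)$ are bounded. The count part of the hypothesis gives $\sum_{x,t}(\mu_n(x,t)-\nu_n(x,t))^2=O(1/n)$. By Cauchy–Schwarz, the total contributions of these values under the two laws differ by $O((\log n)^{-1/2})$. This proves the claim.

With (5), we get $\int\theta^\alpha G(b_0r)\,d(\Pi-\Pi')=0$. Letting $b_0\downarrow0$ gives $\int_{\{r=\infty\}}\theta^\alpha\,d(\Pi-\Pi')=0$. Since $\sum_t\theta_t=1$, the monomials of degree at least two span all polynomials on $\Delta$. ∎

### A.4 What a Sample Hides

We now turn equivalent profiles into indistinguishable distributions. Fix $b\in(0,1/4)$ and put
$$
R=(1-\sqrt b)^2,\quad n_+=\frac nR,\quad D=\frac{n\log n}{R^3},\quad\ell=\frac D{n_+}=\frac{\log n}{R^2},\quad\beta=\frac{1/R-1}{2m+4}<\frac12 .
$$
The following measure will keep small count vectors from being too unlikely:
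$$
\Gamma_n=n^{-(m+2)\beta}\sum_{0<|j|\le n^\beta}|j|\,\delta_{(\ell|j|,\;j/|j|)} .
$$
Its total mass is $|\Gamma_n|=O(n^{-\beta})$. The inequality $i!\le e\,i^{i+1/2}e^{-i}$ for $i\ge1$ gives
$$
a_j(\Gamma_n)\ge e^{-m}\ell^{-1}n^{-(3m/2+2)\beta}\qquad(0<|j|\le n^\beta).\tag{6}
$$

For each $n$, take a finite set of *sites* $x$ with the following data:

- weights $w_x\le1/(4n_+)$ satisfying $\sum_xw_x\to1$;
- a pair of equivalent profiles $\Pi_x\sim\Pi'_x$;
- a probability law $\zeta_{x,t}$ on $\mathcal Z$ for each type $t$.

Choose $r_-\in\{0,n^{-2}\}$, and let $\mathrm{cl}$ be the pushforward that clips $r$ to $[r_-,n^\beta]$. Define
$$
P_x=\mathrm{cl}(\Pi_x)+\Gamma_n,\qquad P_x'=\mathrm{cl}\big((1-\omega_b)\Pi_x+\omega_b\Pi'_x\big)+\Gamma_n .
$$
Assume that $Dw_xr^{-1}P_x$ and $Dw_xr^{-1}P'_x$ each have mass at most one.

Independently at each site, draw $(r_x,\theta_x)$ from the subprobability measure $Dw_xr^{-1}P_x$ and set $M_x=r_x\theta_x/D$. With the remaining probability set $M_x=0$. Let $\mu_n$ be the normalization of $\sum_{x,t}M_{x,t}\zeta_{x,t}$, defined arbitrarily if this sum is zero. Define $M'_x$ and $\nu_n$ from $P'_x$ in the same way.

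**Lemma A.4.**

1. *For uniformly bounded functions $g_x$,*
$$\sum_x|M_x|\,g_x(r_x,\theta_x)-\sum_xw_x\int g_x\,dP_x\to0$$
*in probability, and likewise for $M'$. In particular, both total masses tend to one.*
2. *The laws of $n$ observations from $\mu_n$ and from $\nu_n$, averaged over the construction, are at total variation distance $o(1)$.*

*Proof.* (1) The difference has mean zero. Its variance is $O(\ell n^\beta/D)$, since $|M_x|\le\ell n^\beta/D$.

(2) All estimates below are uniform over sites. Let $\sigma=\omega_b(\Pi_x-\Pi'_x)$, so that $P_x-P'_x=\mathrm{cl}(\sigma)$. For $|v|\le R$, the function $(1-\mathcal J_v(s))\,\omega_b(|s|)$ is admissible. By (2) and Lemma A.2(2), $H_\sigma(v)=0$ for these $v$. Lemma A.2(1) then gives
$$
\|a(\sigma)\|^2\le4\ell^m\int_{|v|>R}|v|^2e^{-\ell|v|}\,dv=n^{-1/R+o(1)} .
$$
Clipping changes $a(\sigma)$ by $O(n^{-2})$ in $\ell_1$. At the lower end this holds because $r_-\le n^{-2}$, and at the upper end because $\omega$ decreases rapidly. Since $1/R<4$,
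$$
\|a(P_x)-a(P'_x)\|^2\le n^{-1/R+o(1)}.\tag{7}
$$

Observe at each site a Poisson count vector with mean $n_+M_x$. Its unconditional mass function is $\mathbf 1\{j=0\}+Dw_xa_j(P_x)$. We bound the squared Hellinger distance to its primed version in three ranges.

- For $0<|j|\le n^\beta$, use $(\sqrt u-\sqrt{u'})^2\le(u-u')^2/u$ with (6) and (7). The total is at most $w_xn^{1-1/R+(3m/2+2)\beta+o(1)}$, which is $o(w_x)$ by the choice of $\beta$.
- For $|j|>n^\beta$, use $(\sqrt u-\sqrt{u'})^2\le|u-u'|$, in which $\Gamma_n$ cancels. The total is at most $2n_+w_x\sup_{0<\lambda\le n^\beta/\ell}\lambda^{-1}\Pr(\mathrm{Poi}(\lambda)>n^\beta)=o(w_x)$.
- For $j=0$, both probabilities are at least $1-2n_+w_x\ge1/2$. By (7), this term is at most $w_x^2D^2n^{-1/R+o(1)}=o(w_x)$.

Squared Hellinger distance is subadditive over independent sites, so the two count arrays are at total variation distance $o(1)$.

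Replace each counted item by an independent draw from its $\zeta_{x,t}$, shuffle, and keep the first $n$ items. This is the same operation in both cases. By part (1), at least $n$ items exist with probability tending to one. Given the masses and such a total count, the retained items are i.i.d. from $\mu_n$ or $\nu_n$, respectively. ∎

**Transfer principle.** Suppose two random distributions satisfy the conclusion of Lemma A.4(2), and the cost of $\nu_n$ is at most $V$ with probability tending to one. Validity of a certificate gives $\mathbb E\Pr_{\nu_n}(L_n>V)\le\delta+o(1)$, and hence the same bound for $\mu_n$. So any event of probability tending to one contains a realization of $\mu_n$ with $\Pr_{\mu_n}(L_n>V)\le\delta+o(1)$.

### A.5 Proofs of Theorem 3.1 and Corollary 3.1

For $\theta\in\Theta$, let $\theta^i\in\Theta$ be obtained by moving the mass of each level-$i$ dyadic cell to its lowest corner. We identify $\theta^i$ with its vector of cell masses. This *rounding* leaves $r$ unchanged and moves $\theta$ by $O(2^{-i})$ in Wasserstein distance.

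*Proof of part 1.* Regard the data as the start of an infinite i.i.d. sequence. By (3) and Markov's inequality, the true distribution satisfies the constraint in (1) with probability at least $1-\delta$. So $\widehat L_n$ is a certificate.

On this event, every feasible $\nu$ satisfies
$$
\|\mathbb E_{\mu_n}S_i-\mathbb E_\nu S_i\|^2\le12\cdot2^in/\delta\qquad\text{for all }i.\tag{8}
$$
Also, $\Pr(\hat n>n)\to0$. It therefore suffices to show that $\liminf C(\nu_n)\ge C^*(\Pi)$ for every sequence $\nu_n$ satisfying (8).

Pass to a subsequence that attains the lower limit. Refine it so that $\Pi_n(\nu_n)\to\Pi'$ and, for every $i$, the joint laws of $(r,\theta,\theta^i)$ converge under both sequences. By Lemma A.3, the two limiting laws of $(r,\theta^i)$ are equivalent. As $i\to\infty$ they converge to $\Pi$ and $\Pi'$. Their restrictions to $\{r=\infty\}$ also converge, because rounding does not change $r$. Hence $\Pi'\sim\Pi$, and Lemma A.1 gives $\liminf C(\nu_n)\ge C(\Pi')\ge C^*(\Pi)$. The same argument applies along any subsequence of sample sizes. ∎

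*Proof of part 2.* Fix $\eta>0$ and a metric for weak convergence of profiles. Choose $\Pi'\sim\Pi$ with $C(\Pi')\le C^*(\Pi)+\eta$. The two profiles have the same feature marginal.

Fix a level $i$, and let the types be the pairs of a group and a dyadic target interval. For a dyadic feature cube $B$ of probability $\pi_B>0$, condition both profiles on $B$ and round. The results are equivalent, as one sees by taking step functions $f$ that vanish outside $B$.

Apply Section A.4 with $n^5$ distinct sites in each such cube, weights $\pi_Bn^{-5}$, and $r_-=n^{-2}$. Let $\zeta_{x,t}$ be the point mass at feature value $x$ and rounded type $t$. The subprobability condition holds because $2Dn^{-3}\le1$ for large $n$.

By Lemma A.4(1), the rounded profiles of $\mu_n$ and $\nu_n$ converge in probability. Their limits are the roundings of $\Pi$ and of $(1-\omega_b)\Pi+\omega_b\Pi'$, with $r$ multiplied by $R^3$. Since $\Pi$ and $\Pi'$ agree on $\{r=\infty\}$, these limits tend to $\Pi$ and $\Pi'$ as $b\to0$ and $i\to\infty$.

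The cost need not be continuous at $\Pi'$, so we make one more modification. Let $\xi$ have $k$ new feature values, one for each group, with target $0$ and the group proportions of $\Pi'$. Put
$$\tilde\mu_n=(1-\alpha)\mu_n+\alpha\xi,\qquad\tilde\nu_n=(1-\alpha)\nu_n+\alpha\xi.$$
Their samples remain indistinguishable, since each is obtained by independently replacing observations with draws from $\xi$. Choose $\alpha>0$ so small that this mixing moves every profile by at most $\eta$.

Mixing $\xi$ into $\Pi'$ does not increase its cost, because predicting $0$ on the new values preserves parity and has zero error there. By Lemma A.1, the cost after mixing is continuous at $\Pi'$. So for large $i$ and small $b$, the following hold with probability tending to one:
$$C(\tilde\nu_n)\le C^*(\Pi)+2\eta,\qquad \operatorname{dist}(\Pi_n(\tilde\mu_n),\Pi)\le2\eta .$$
Apply the transfer principle, and then let $\eta$ decrease to zero sufficiently slowly with $n$. ∎

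*Proof of Corollary 3.1.* Disclosure replaces $\theta$ by $\delta_Z$ with $Z\sim\theta$. It cannot increase the cost, since every joint law of $(A,Y,\widehat Y)$ remains attainable. Disclosure on $\{r=0\}$ preserves equivalence, because $\psi_f(0,\cdot)$ is linear. This gives the upper bound on $C^*$.

Now let $\Pi'\sim\Pi$. The two profiles agree on $\{r=\infty\}$, and their parts on $\{r<\infty\}$ have the same mean. Disclosure on $\{r<\infty\}$ therefore gives both the same law of $\theta$. This proves the lower bound.

In the first special case $\Pi(r=0)=1$. In the second, with $N$ feature values, the mass of $\{r\le u\}$ is at most $uN/(n\log n)\to0$ for every $u$. So $\Pi(r=\infty)=1$. ∎

### A.6 Proof of Theorem 3.2

For $c>0$, let $r_i=c+(\pi i/2)^2$ for $i\ge0$. Give $r_i$ the weight $\sqrt c\,\sinh(2\sqrt c)/r_i$, halved when $i=0$. Let $\lambda_c^+$ and $\lambda_c^-$ be the measures formed by the even and the odd indices.

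For a complex vector $z$ and $z\cdot z=\sum_lz_l^2$, we have
$$
(\operatorname{Im}\sqrt{z\cdot z})^2=\tfrac12\big(|z\cdot z|-\operatorname{Re}(z\cdot z)\big)\le\|\operatorname{Im}z\|^2.\tag{9}
$$
Appending the coordinate $\sqrt{-c}$ gives $|\operatorname{Im}\sqrt{z\cdot z-c}|\le\|\operatorname{Im}z\|+\sqrt c$.

**Lemma A.5.** *If $g$ is entire and $|g(r)|=O(e^{2|\operatorname{Im}\sqrt r|})$, then $g(0)=\int g\,d(\lambda_c^+-\lambda_c^-)$. The masses of $\lambda^+_c$ and $\lambda_c^-$ are $\cosh^2\sqrt c$ and $\sinh^2\sqrt c$.*

*Proof.* Consider $g(c+z^2)/((c+z^2)\sin2z)$ on the circles $|z|=\pi(2l+1)/4$. There $|\sin2z|$ is at least a constant times $e^{2|\operatorname{Im}z|}$. By (9), the function is $O(|z|^{-2})$, so its residues sum to zero.

The residue at $z=\pi i/2$, for an integer $i$, is $(-1)^ig(r_{|i|})/(2r_{|i|})$. The residue at each of $\pm\sqrt{-c}$ is $-g(0)/(2\sqrt c\sinh2\sqrt c)$. This proves the identity. Taking $g=1$ and $g=\cos(2\sqrt{r-c})$ shows that the two masses have difference $1$ and sum $\cosh2\sqrt c$. ∎

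The lemma applies to $g=\psi_f(\cdot,\theta)$ for $0\le f\le1$, since $|J_0(z)|\le e^{|\operatorname{Im}z|}$.

We also need one identity for the cost. If $\epsilon=0$ and $Q$ has mean $\tau$, then
$$
C\big((1-\alpha)\delta_\tau+\alpha Q\big)=(1-\alpha)C_{\rm const}+\alpha C(Q).\tag{10}
$$
Indeed, the first component contributes the same output law to every group. Parity therefore constrains only the second component, and the two can be optimized separately.

*Proof of attainability.* Let $\Pi$ be a subsequential limit of profiles from $\mathcal D_N(\tau)$. It is concentrated on $\{r\ge c,\ \bar\theta=\tau\}$. Let $\Pi'\sim\Pi$ and $\alpha=\Pi'(r=0)$.

For a Borel set $B$ of pairs $(a,y)$, use the two types $B$ and $B^c$. Apply (2) to the admissible function $(s_1-\tau(B)|s|)^2\omega_b(|s|)$, with $b\le1$. This gives
$$\int r\,(\bar\theta(B)-\tau(B))^2\,\omega_b(r)\,d\Pi'=0.$$
Letting $b\downarrow0$ and taking countably many sets $B$, we find that $\bar\theta=\tau$ almost surely on $\{0<r<\infty\}$. The same holds on $\{r=\infty\}$ by equivalence. The conditional law of $\bar\theta$ on $\{r=0\}$ therefore has mean $\tau$. By (10),
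$$C(\Pi')\ge(1-\alpha)C_{\rm const}+\alpha W.$$

To bound $\alpha$, use a single type. For $0<\kappa<1$, let $g(r)=\cos^2(\kappa\sqrt{r-c})$. By (9), the entire extension of $g(w\cdot w)$ is $O(e^{2\kappa\|\operatorname{Im}w\|})$. By the Paley–Wiener–Schwartz theorem, this growth bound implies that $g$ has bandwidth $\kappa$. Hence $r\,g(r)\,\omega_b(r)$ is admissible for small $b$. Since $g\ge0$ on $[0,\infty)$ and $g\le1$ on $[c,\infty)$,
$$
\alpha\cosh^2(\kappa\sqrt c)\le\int g\,\omega_b\,d\Pi'=\int g\,\omega_b\,d\Pi\le1 .
$$
Letting $\kappa\uparrow1$ gives $\alpha\le\operatorname{sech}^2\sqrt c$. Thus $C^*(\Pi)\ge V(c)$. Part 1 of Theorem 3.1, applied along subsequences, gives the uniform statement. ∎

*Proof of the converse.* Let $c'=c/R^4$ and $\alpha=\operatorname{sech}^2\sqrt{c'}$. By Lemma A.5, the single-type profiles $\alpha\lambda_{c'}^+$ and $\alpha(\delta_0+\lambda^-_{c'})$ are equivalent. Apply Section A.4 to this pair, with $n^5$ equally weighted sites, $r_-=n^{-2}$ and $\zeta_{x,1}=\delta_x\otimes\tau$.

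With probability tending to one, every feature value of $\mu_n$ has probability at least $(1-o(1))c'/D$, which exceeds $1/N$. So $\mu_n\in\mathcal D_N(\tau)$.

Under $\nu_n$, the sites with $r_x=n^{-2}$ carry mass $\alpha+o(1)$ in probability. At each of these sites, replace $\tau$ by a point mass at an independent draw from $\tau$. The averaged sample law changes only when such a site is sampled twice. This has probability $O(n^2\cdot n^{-2}/D)+o(1)=o(1)$.

For the modified distribution, the law of $\bar\theta$ converges in probability to $(1-\alpha)\delta_\tau+\alpha Q$, where $Q$ is the law of $\delta_{(A,Y)}$ under $\tau$. By the second part of Lemma A.1 and (10), its cost converges to $(1-\alpha)C_{\rm const}+\alpha W=V(c')$. Take $b$ small enough that $V(c')<V(c)+\eta$, and apply the transfer principle. ∎

### A.7 Proof of Theorem 3.3

Suppose a $\rho$-Lipschitz function with values in $[-1,1]$ is given on each cube of a grid. Clip it to $\pm\rho$ times the distance to the boundary of that cube. The resulting function vanishes on all boundaries, so it is globally $\rho$-Lipschitz. It is unchanged at distance at least $1/\rho$ from the boundaries. We call this *gluing*.

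*Proof of part 1.* Fix a large integer $q$. Consider the $q$ grids of *blocks* of side $q/\rho$, shifted by $(i/\rho)(1,\dots,1)$ for $0\le i<q$. Divide each block into cells of side $1/(q\rho)$.

For each grid, treat the block containing $X$ as the feature value. Let the type consist of the position of the cell within its block, the group, and a target interval of length $2/q$. The number of types does not depend on $n$. With $S_i$ now denoting the statistic for grid $i$, define
$$
L_n=\inf\Big\{C_\rho(\nu):\frac1q\sum_i\|S_i-\mathbb E_\nu S_i\|^2\le\frac{3n}\delta\Big\},
$$
with the conventions of (1). It is a certificate by (3).

Consider any sequences $\mu_n,\nu_n$ with $\|\mathbb E_{\mu_n}S_i-\mathbb E_{\nu_n}S_i\|^2=O(n)$ for all $i$, where the groups of $\mu_n$ have probability at least $\pi_0$. As in Section A.5, it suffices to prove
$$
\limsup_n\big(C_\rho(\mu_n)-C_\rho(\nu_n)\big)\le O(q^{-1/2}),\tag{11}
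$$
with a constant depending only on $d,p,\epsilon,\pi_0$.

A point is within $1/\rho$ of a block boundary for at most $3d$ of the grids. Passing to a subsequence, fix a grid for which this boundary region has $\mu_n$-mass at most $3d/q$, and assume that both profiles converge. There are at most $(\rho/q+2)^d=o(n\log n)$ blocks, so both limits are concentrated on $r=\infty$. By Lemma A.3 they are equal. We can therefore couple a block $B$ drawn under $\mu_n$ with a block $B'$ drawn under $\nu_n$ so that their conditional type distributions differ by $o(1)$ in expected total variation.

Let $h$ be feasible for $C_\rho(\nu_n)$. Extend it to $\mathbb R^d$ by projection onto the unit cube. For each block $B$, draw $B'$ from the conditional law of the coupling, as part of the seed. Translate $h(\cdot,U)$ from $B'$ to $B$, and glue. Blocks of probability zero receive the zero function. The result $\tilde h$ is $\rho$-individually fair.

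Couple the types maximally given $(B,B')$. This produces $Z\sim\mu_n$ and $Z'\sim\nu_n$ such that, outside an event of probability $3d/q+o(1)$,
$$
A=A',\qquad|Y-Y'|\le2/q,\qquad|\tilde h(X)-h(X')|\le\sqrt d/q .
$$
Add to both outputs a uniform variable on $[-q^{-1/2},q^{-1/2}]$, again as part of the seed. The second regressor remains $\epsilon$-SP. The groupwise distribution functions of the two regressors now differ by $O(q^{-1/2})+o(1)$. Clip the first to $[-1,1]$ and dilute it. It becomes feasible for $C_\rho(\mu_n)$, with error at most $\mathrm{Err}_{\nu_n}(h)+O(q^{-1/2})+o(1)$. This proves (11). ∎

*Proof of part 2.* Choose integers $g_n$ with $g_n/\rho\to0$ and $n\log n/g_n^d\to0$. The sites are the grid cubes $x$ of side $1/g_n$ that have $\mu$-probability $p_x>0$. The types are the pairs of a group and a target interval of length $2^{-i}$.

Let $\vartheta_x$ be the type distribution in cube $x$. Let $\zeta_{x,t}$ be $\mu$ conditioned on that cube and type, or an arbitrary law on this event if it is null. Since the density is bounded, $c_x=Dp_x\to0$ uniformly.

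Let $E_x=\sum_t\vartheta_{x,t}\delta_{e_t}$, where the $e_t$ are the vertices of $\Delta$. Define
$$
\Pi_x=\frac{\lambda^+_{c_x}\otimes\delta_{\vartheta_x}+\lambda^-_{c_x}\otimes E_x}{\cosh2\sqrt{c_x}},\qquad
\Pi'_x=\frac{\lambda^+_{c_x}\otimes E_x+\lambda^-_{c_x}\otimes\delta_{\vartheta_x}}{\cosh2\sqrt{c_x}} .
$$
By Lemma A.5, $\int\psi_f\,d(\Pi_x-\Pi'_x)$ is proportional to $\int\langle\theta,f\rangle\,d(\delta_{\vartheta_x}-E_x)=0$. So $\Pi_x\sim\Pi'_x$.

Apply Section A.4 with any fixed $b$, with $r_-=0$, and with $w_x=p_x/(1+|\Gamma_n|)$. The subprobability condition holds because $P_x$ and $P'_x$ have mass $1+|\Gamma_n|$ and are supported on $r\ge c_x$.

The atom of $\lambda_c^+$ at $c$ has weight $\sinh(2\sqrt c)/(2\sqrt c)$, which tends to $1$ as $c\to0$. Hence, uniformly in $x$ and $t$,
$$
\Pr(M_x=p_x\vartheta_x)\ge1-o(1),\qquad\Pr(M'_x=p_xe_t)\ge(1-o(1))\,\vartheta_{x,t}.\tag{12}
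$$
The total masses tend to one, so the first bound shows that $\mu_n\to\mu$ in total variation, in probability.

Call a cube *pure of type $t$* if $M'_x=p_xe_t$. By (12) and Chebyshev's inequality, the type distribution of $\nu_n$ converges in probability to that of $\mu$. The points within $1/\rho$ of a cube boundary have $\mu$-mass $O(g_n/\rho)=o(1)$. By (12), the remaining points of pure cubes have expected unnormalized mass $1-o(1)$. That mass is at most one, so it tends to one in probability.

Take outputs $z_t(U)$ that attain the Wasserstein bound for the rounded type distribution of $\mu$. Predict $z_t(U)$ on each pure cube of type $t$, predict $0$ elsewhere, and glue. Under $\nu_n$, this regressor gives all but an $o(1)$ fraction of individuals the output assigned to their own type. It is therefore $(\epsilon+o(1))$-SP. After dilution we obtain, in probability,
$$
C_\rho(\nu_n)\le W(\mu)+O(2^{-i})+o(1).
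$$
Apply the transfer principle, and then let $i\to\infty$ sufficiently slowly with $n$. ∎
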